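\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{constraint}{Constraint}
\allowdisplaybreaks

\begin{document}
\title{The Delay Cost of In-Order Broadcast on\\ Directed Acyclic Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the delay of uncoded broadcast on a directed acyclic graph (DAG) with $n$ nodes under primary interference. Sinha, Paschos, Li and Modiano proved that in-order delivery attains the broadcast capacity $\lambda^*$ of every such network, and their policy had lower delay than tree-based policies in simulations. We show that the opposite can happen, by an exponential margin. For every fixed load and every fixed number of in-order packet classes, we construct bounded-degree DAGs with two link capacities on which every such policy has mean delay $\Omega(n)$. On the same networks, a constant number of spanning trees carry evenly spaced packets at full capacity with delay $O(\log n)$. With one class, the lower bound applies at every rate above the smallest link capacity $c_{\min}$. This threshold is right up to a constant factor. On every DAG, a single tree delivers evenly spaced packets in order at rate $\min\{\lambda^*,c_{\min}\}/6$, with delay polynomial in the ratio of link capacities and in the time $\tau$ needed to broadcast one packet. With unit capacities, one packet every $\lceil 1/\lambda^*\rceil+2$ slots can be delivered in order with delay polynomial in $\tau$. The additive constant cannot be made smaller than one within the policy class of Sinha et al., even if links may be deleted first.
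\end{abstract}

\section{Introduction and Related Work}

In a broadcast session, a source sends a stream of packets to every node of a network. Live streams need a high common rate, and they also need each packet to reach the last receiver quickly. The classical way to obtain a high rate is to divide the stream among several spanning trees \cite{sarkar,beaumont}. Packets on different trees then overtake each other, and the trees have to be computed and maintained.

Sinha, Paschos, Li and Modiano \cite{splm} showed that both complications can be avoided on a directed acyclic graph (DAG). They impose two constraints: each node receives packets in order, and it receives a packet only after all of its in-neighbors have done so. The network state then reduces to one counter per node, and a max-weight policy $\pi^*$ on these counters attains the broadcast capacity $\lambda^*$. In their simulations, $\pi^*$ also has much lower delay than a tree-based policy.

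In this paper, we ask whether this throughput guarantee can be extended to a delay guarantee. The second constraint has an obvious cost, since it makes every packet wait for the longest path of the DAG. One might hope to remove that cost by deleting some links, by keeping only the first constraint, or by using the multiclass extension of \cite{splm}. We show that none of these changes suffices in the worst case. We then determine, up to constants, how much throughput must be given up to make in-order delivery fast.

All of our results concern uncoded broadcast on $n$-node DAGs under primary interference, and the upper bounds on delay are for evenly spaced arrivals. Our benchmark is the time $\tau$ needed to broadcast a single packet, which bounds the delay of every policy from below. Our contributions are as follows.
\begin{itemize}
\item We construct bounded-degree DAGs with two link capacities on which a few spanning trees achieve $\lambda^*$ with delay $O(\log n)$, while every policy with $K$ in-order classes has mean delay $\Omega(n)$ at any fixed rate above $Kc_{\min}$. Here $c_{\min}$ is the smallest link capacity. The ratio $\lambda^*/c_{\min}$ can be an arbitrarily large constant, so the separation occurs at every fixed load (Theorem~\ref{thm:lower}).
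\item For unit capacities and every integer $T\ge3$, we prove the same separation with $\lambda^*=1/T$ at any fixed rate above $1/(T+1)$. This bound applies to policies that obey both constraints of \cite{splm} on a subgraph of their choice (Theorem~\ref{thm:unit}).
\item We show that any spanning tree of a DAG can be made shallow by giving each node at most two new children. The resulting depth is polynomial in $\log n$ and in the depth and degree of any other spanning tree (Theorem~\ref{thm:tree}).
\item We deduce that in-order delivery has delay polynomial in $\tau$ and in the ratio of link capacities at rate $\min\{\lambda^*,c_{\min}\}/6$. With unit capacities and $T=\lceil1/\lambda^*\rceil$, the delay is polynomial in $\tau$ at rate $1/(T+2)$. At rate $1/(T+1)$ it is $o(n)$ whenever $T$ is fixed and $\tau=n^{o(1)}$, so the threshold in Theorem~\ref{thm:unit} is exact for linear delay (Theorem~\ref{thm:upper}).
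\end{itemize}

Later work extended the approach of \cite{splm} to time-varying DAGs \cite{stm} and, through in-order classes, to networks with cycles \cite{spm}. Its guarantees concern throughput, and we know of no earlier worst-case delay separation between in-order and unrestricted broadcast on DAGs. Large delay is a known weakness of back-pressure routing \cite{bui}, but that is a property of one algorithm. Our lower bounds cover whole policy classes, including policies that know the future. The trade-off between throughput and ordered delivery has been studied on single-hop erasure channels \cite{joshi}, and the completion time of a finite broadcast is studied in \cite{emdin}.

The closest work to Theorem~\ref{thm:tree} is on trees of small degree and depth. Ravi \cite{ravi} related such trees to the broadcast time in undirected graphs, and Elkin and Kortsarz \cite{ek} treated directed graphs. Their methods lose logarithmic factors, which we cannot afford in the degree, because the degree determines the throughput. Bansal, Khandekar and Nagarajan \cite{bkn} approximate the minimum degree of a directed spanning tree within an additive two, with no bound on depth. The plan of merging two trees, each good for one objective, goes back to shallow-light trees \cite{kry}. We also use two standard tools: periodic schedules obtained by edge coloring, as in \cite{beaumont}, and the rounding of Shmoys and Tardos \cite{st}.

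Section~\ref{sec:model} describes the model and the policy classes. Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:tree} presents the tree algorithm, and Section~\ref{sec:upper} applies it to broadcast. Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the Appendix.

\section{The Wireless Network Model}\label{sec:model}

The network is a DAG $\mathcal G(V,E)$ with $n\ge3$ nodes, all reachable from the source $r$. Link $e$ has a positive integer capacity $c_e$. We write $c_{\min}$ and $c_{\max}$ for the extreme capacities, and $\kappa=c_{\max}/c_{\min}$. Spanning trees are always directed away from $r$. Since $\mathcal G$ is acyclic, \emph{any} choice of one in-neighbor as the parent of each $v\ne r$ defines a spanning tree.

Slot $t\in\{0,1,\ldots\}$ occupies the interval $[t,t+1)$. In each slot, a policy activates a matching of $\mathcal G$. An active link $e=(u,v)$ carries up to $c_e$ packets held by $u$ at time $t$, and $v$ holds them from time $t+1$ on.

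Packets are numbered in order of arrival. Let $t_v(p)$ be the first time at which node $v$ holds packet $p$, or $\infty$ if it never does. Thus $t_r(p)$ is the arrival time, a nonnegative integer. The \emph{delay} of $p$ is $\max_v t_v(p)-t_r(p)$. The arrivals have \emph{rate} $\lambda$ if $\lambda t+o(t)$ packets arrive by time $t$. This holds almost surely for i.i.d.\ arrivals of mean $\lambda$. The arrivals are \emph{regular} if $t_r(p)=\lfloor(p-1)/\lambda\rfloor$.

The broadcast capacity $\lambda^*$ is the supremum of the rates at which all nodes can receive distinct packets, and $\lambda/\lambda^*$ is the \emph{load}. By the cut bound \cite[Theorem~1]{splm}, there is a vector $\bm\beta\ge0$ of link activation frequencies with
\begin{equation}\label{eq:beta}
\sum_{e\text{ into }v}c_e\beta_e\ge\lambda^*\quad(v\ne r),\qquad
\sum_{e\ni v}\beta_e\le1\quad(v\in V).
\end{equation}

Let $\tau$ be the least number of slots in which one packet can be delivered to all nodes. The number of nodes holding a packet at most doubles in a slot. Also, an optimal one-packet schedule can be repeated with batches of $c_{\min}$ packets. Hence
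\begin{equation}\label{eq:tau}
\tau\ge\log_2 n,\qquad \lambda^*\ge c_{\min}/\tau .
\end{equation}

The two constraints of \cite{splm} read as follows.
\begin{constraint}\label{con:1}
Every node $v$ has $t_v(1)\le t_v(2)\le\cdots$.
\end{constraint}
\begin{constraint}\label{con:2}
Every link $(u,v)$ and packet $p$ satisfy $t_v(p)\ge t_u(p)+1$.
\end{constraint}
The class $\Pi^*$ consists of the policies that obey both. We consider two larger classes.
\begin{itemize}
\item A policy in $\Pi^{\text{pruned}}$ deletes a fixed set of links and obeys both constraints on the remaining graph. Forwarding in order along one spanning tree is an example.
\item A policy in $\Pi^{\text{in-order}}_K$ divides the packets into $K$ classes in any manner and obeys Constraint~\ref{con:1} within each class. The multiclass policies of \cite{splm,spm} are examples.
\end{itemize}
Thus $\pi^*\in\Pi^*\subseteq\Pi^{\text{pruned}}\subseteq\Pi^{\text{in-order}}_1\subseteq\Pi^{\text{in-order}}_K$.

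\section{Lower Bounds on In-Order Delay}\label{sec:lower}

\subsection{Frame schedules}

All of our low-delay policies come from one standard construction.

\begin{lemma}\label{lem:frame}
Consider $m$ spanning trees of depth at most $h$ whose union is bipartite, and let $m_e$ of them contain link $e$. Let $q$ and $F$ be positive integers with
\begin{equation}\label{eq:frame}
\sum_{e\ni v}\lceil qm_e/c_e\rceil\le F\qquad(v\in V).
\end{equation}
For regular arrivals of rate $\lambda\le mq/F$, some policy has delay at most $F(h+1)$. If $m=1$, it belongs to $\Pi^{\text{pruned}}$. For every $m$, some policy in $\Pi^*$ has delay at most $Fn$.
\end{lemma}
\begin{IEEEproof}
Divide time into frames of $F$ slots. By K\H{o}nig's edge-coloring theorem, each link $e$ can be given $\lceil qm_e/c_e\rceil$ slots in every frame without interference. At most $\lceil\lambda F\rceil\le mq$ packets arrive in frame $s$. Assign at most $q$ of them to each tree, and forward them in order to the depth-$j$ nodes of that tree during frame $s+j$. Link $e$ carries at most $qm_e$ packets per frame, so this is feasible. If $m=1$, both constraints hold on the tree.

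For the last claim, number the nodes $0,\ldots,n-1$ topologically. Node $j$ receives the packets of frame $s$, in order, during frame $s+j$. All its in-neighbors already have them, and its incoming links can carry at least $mq$ packets per frame.
\end{IEEEproof}

\subsection{A separation at every load}

Fix integers $\gamma\ge1$, $m\ge2$ and $h\ge2$. A \emph{slow} link has capacity $\gamma$, and a \emph{fast} link has capacity $\gamma m^2$. Begin with a complete $(2m-1)$-ary tree of fast links, with root $r$ and depth $h$. It has $L=(2m-1)^h$ leaves. Put $B=\lfloor(L-1)/m\rfloor$, and choose distinct leaves $z_0$ and $a_{i,l}$ for $1\le i\le B$ and $1\le l\le m$. Add new nodes $z_i$ and $u_{i,l}$, with links
\begin{equation}\label{eq:block}
a_{i,l}\xrightarrow{\text{slow}}u_{i,l},\qquad
z_{i-1}\xrightarrow{\text{fast}}u_{i,l}\xrightarrow{\text{fast}}z_i .
\end{equation}

An unrestricted policy sends different packets over the $m$ slow links of block $i$ and collects them at $z_i$. Under in-order delivery, $u_{i,l}$ cannot accept a new packet until it has all the older ones. Its slow link cannot supply all of these, so it must wait for $z_{i-1}$. The waiting accumulates over the blocks.

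\begin{theorem}\label{thm:lower}
The network above has maximum degree $2m$, $c_{\min}=\gamma$ and $\lambda^*=\gamma m/2$. Moreover:
\begin{enumerate}
\item[(a)] For regular arrivals of any rate $\lambda\le\lambda^*$, a policy using $m$ spanning trees has delay at most $2m(\log_2n+4)$.
\item[(b)] For any arrivals of rate $\lambda>Kc_{\min}$ and any policy in $\Pi^{\text{in-order}}_K$, the packets with delay at least $n/(3m)$ have lower density at least $1-Kc_{\min}/\lambda$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Taking $m=\lceil4K/\rho\rceil$ gives the following.

\begin{corollary}
For every fixed $\rho\in(0,1]$ and $K\ge1$, there are arbitrarily large bounded-degree DAGs with two link capacities on which every policy in $\Pi^{\text{in-order}}_K$ has mean delay $\Omega(\rho n/K)$ at load $\rho$. On these networks, a tree-based policy serves regular arrivals at load $1$ with delay $O((K/\rho)\log n)$.
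\end{corollary}

\subsection{Networks with unit capacities}

Theorem~\ref{thm:lower} uses links that are slower than the stream. With unit capacities there are no such links, but a path of busy nodes can play a similar role.

\begin{theorem}\label{thm:unit}
Fix an integer $T\ge3$ and $\epsilon\in(0,1)$. There are arbitrarily large bounded-degree DAGs with unit capacities and $\lambda^*=1/T$ such that:
\begin{enumerate}
\item[(a)] For regular arrivals of any rate $\lambda\le\lambda^*$, a policy using $\lceil2/\epsilon\rceil$ spanning trees has delay $O(\log n)$.
\item[(b)] If a policy in $\Pi^{\text{pruned}}$ delivers packets to all nodes at rate at least $1/(T+1-\epsilon)$, then every packet has delay $\Omega(n)$.
\end{enumerate}
The degree bound and the implied constants depend only on $T$ and $\epsilon$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:unit}.
\end{IEEEproof}

On both families of networks, the last claim of Lemma~\ref{lem:frame} gives a policy in $\Pi^*$ with delay $O(n)$ for regular arrivals at full capacity. The lower bounds therefore have the right order in $n$.

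\section{Shallow Tree Algorithm}\label{sec:tree}

A tree of small degree supports a high rate, but it may be deep. The tree used by a fastest one-packet broadcast is shallow, but its degree may be as large as $\tau$. In a DAG, the two can be combined. We identify a spanning tree with its parent map $V\setminus\{r\}\to V$.

\begin{theorem}\label{thm:tree}
Let $f$ and $g$ be spanning trees of a DAG. Suppose that $f$ has depth at most $D$ and at most $D$ children per node, where $D\ge2$.
\begin{enumerate}
\item[(a)] There is a spanning tree of depth $O(D^8\log^3n)$ in which each node has at most two children that are not its children in $g$.
\item[(b)] There is a spanning tree of depth $O(n\log D/\log n)$ in which each node has at most one such child.
\end{enumerate}
The implied constants are absolute.
\end{theorem}
\begin{IEEEproof}
The algorithm for part (a) is described below. Its analysis, and the proof of part (b), are in Appendix~\ref{app:tree}.
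\end{IEEEproof}

With cycles, part (a) fails for every constant in place of two. Take $d$ complete binary trees with $s$ nodes each, and link $r$ to their roots. This is $f$. Let $g$ be a path from $r$ that visits these trees one after another, each in post-order. Suppose that a spanning tree of the union omits the link from $r$ to one of the roots. That binary tree can then be entered only at its first node, and only links of $g$ advance in post-order. So its root has depth at least $s=(n-1)/d$. Every shallower spanning tree gives $r$ at least $d$ children.

\subsection{Growing a partial tree}

A \emph{quota} is a map $k:V\to\{0,1,2\}$. A \emph{builder} with quota $k$ maintains a set $S$, initially $\{r\}$, and a parent map $\sigma:S\setminus\{r\}\to S$. It also maintains a set $X$ of \emph{closed} nodes and, for each node, a set of \emph{guests}. These sets are initially empty.

A \emph{walk} from $v$ repeats the following steps while $v\notin S$.
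\begin{enumerate}
\item Insert $v$ into $S$. Node $v$ makes a \emph{request} to $u=f(v)$.
\item If $u\notin X$ and $u$ has fewer than $k(u)$ guests, make $v$ a guest of $u$ and set $\sigma(v)=u$. Otherwise $u$ \emph{refuses} $v$, and we set $\sigma(v)=g(v)$.
\item Replace $v$ by $\sigma(v)$.
\end{enumerate}
The builder accepts two commands.
\begin{itemize}
\item \textsc{Add}$(v)$ runs a walk from $v$.
\item \textsc{Close}$(u)$ puts $u$ into $X$ and removes its guests. For each removed guest $v$, in a fixed order, it sets $\sigma(v)=g(v)$ and runs a walk from $g(v)$.
\end{itemize}
The sets $S$ and $X$ only grow. By acyclicity, $\sigma$ is a tree on $S$ after every command.

\subsection{Sharing two places between two builders}

We will need two builders to operate at the same nodes without disturbing each other, so we give them the quotas $k$ and $2-k$. Most nodes have $k=1$, which lets a walk of either builder pass through. A sparse random set of nodes gives both places to one builder, which lets two of its walks merge.

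\begin{lemma}\label{lem:quota}
Let $C=\lceil84D^4\ln(2n)\rceil$. There is a quota $k$ such that, for a builder with quota $k$ or $2-k$, every sequence of $s$ commands leaves $|S|-1\le Cs$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:quota}.
\end{IEEEproof}

The bound holds for all command sequences at once, so the commands may depend on $k$.

\subsection{The hierarchy of builders}

Fix $k$ and $C$ as in Lemma~\ref{lem:quota}, and let $H=24C^2$. Algorithm~\ref{alg:tree} keeps a builder at each level $j\ge1$, with state $(S_j,\sigma_j,X_j)$. Each level cuts the long paths of the level below it.

\begin{algorithm}
\caption{Shallow Tree Algorithm for a DAG}\label{alg:tree}
\begin{algorithmic}[1]
\STATE Set $S_0=V$ and $\sigma_0=g$. Give quota $k$ to the odd levels and quota $2-k$ to the even levels $j\ge2$.
\STATE Apply the following rules, in any order, until neither applies.
\begin{itemize}
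\item[(i)] If $u$ has a guest at level $i$, and $u\notin X_j$ for some $1\le j\le i-2$, issue \textsc{Close}$(u)$ at level $j$.
\item[(ii)] If $j\ge0$ and $v_1,\ldots,v_{2H}\in S_j\setminus S_{j+1}$ satisfy $v_{l+1}=\sigma_j(v_l)$ for all $l<2H$, issue \textsc{Add}$(v_H)$ at level $j+1$.
\end{itemize}
\STATE Give each $v\ne r$ the parent $\sigma_j(v)$, where $j$ is the highest level with $v\in S_j$.
\end{algorithmic}
\end{algorithm}

Closing a node changes parents, which can create new long paths and hence new commands one level up. Rule (i) therefore skips a level: work at level $i$ closes nodes only at levels up to $i-2$, and the resulting repairs go to levels up to $i-1$. The analysis shows that this is enough to make the sizes of the levels decrease geometrically.

\section{In-Order Broadcast with Low Delay}\label{sec:upper}

We apply Theorem~\ref{thm:tree} with $f$ taken from a fastest one-packet broadcast and $g$ obtained by rounding \eqref{eq:beta}.

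\begin{theorem}\label{thm:upper}
On every DAG, regular arrivals of rate $\lambda$ can be forwarded in order along a single spanning tree with the following delay.
\begin{enumerate}
\item[(a)] If $1/\lambda\ge1/\lambda^*+5/c_{\min}$, the delay is $O(\kappa\tau^{10}\log^3n)$.
\item[(b)] If all capacities are one and $1/\lambda\ge T+2$, where $T=\lceil1/\lambda^*\rceil$, the delay is $O(\tau^9\log^3n)$.
\item[(c)] If all capacities are one and $1/\lambda\ge T+1$, the delay is $O(Tn\log\tau/\log n)$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

By \eqref{eq:tau}, the bounds in (a) and (b) are polynomial in $\tau$ and $\kappa$. Consider DAGs with bounded $\kappa$ on which some policy has polylogarithmic delay. Part (a) gives polylogarithmic in-order delay at rate $\min\{\lambda^*,c_{\min}\}/6$. Theorem~\ref{thm:lower} shows that $1/6$ cannot be replaced by a constant above one.

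For unit capacities, part (b) loses only a fraction $O(\lambda^*)$ of the throughput, and Theorem~\ref{thm:unit} shows that $\Pi^{\text{pruned}}$ can be forced to lose a fraction $\Omega(\lambda^*)$. Part (c) shows that Theorem~\ref{thm:unit} is false for $\epsilon=0$, since its part (a) implies $\tau=O(\log n)$.

\section{Conclusion}\label{sec:conclusion}

In-order delivery costs no throughput on a wireless DAG, but with unequal link capacities it can raise the delay from logarithmic to linear at any fixed load. Under primary interference and a bounded capacity ratio, the rate up to which in-order delay is guaranteed to be polynomial in $\tau$ is $\Theta(\min\{\lambda^*,c_{\min}\})$.

Two questions remain open for unit capacities. At one packet per $T+1$ slots we prove only a slightly sublinear bound, and we do not know whether delay polynomial in $\tau$ is possible there. We also do not know whether Theorem~\ref{thm:unit} extends from $\Pi^{\text{pruned}}$ to all in-order policies. We have not tried to optimize the exponents in Theorem~\ref{thm:upper}.

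\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The initial tree has at most $3L/2$ nodes, and we add $B(m+1)\le3L/2$ nodes. Hence $n\le3L$. Since $B\ge L/m-1$ and $L\ge4m$, we have
\begin{equation}\label{eq:B}
2B\ge L/m\ge n/(3m).
\end{equation}
The network is acyclic and has maximum degree $2m$. It is bipartite, with every $z_i$ on the same side as the leaves.

\emph{Capacity and part (a).} A child of $r$ is incident to $2m$ fast links, each of which is the only link into its head. Hence $2m\lambda^*/(\gamma m^2)\le1$, that is, $\lambda^*\le\gamma m/2$.

For $1\le l\le m$, let tree $l$ consist of the initial tree and, for each $i$, the links $a_{i,l}\to u_{i,l}\to z_i$ and the links $z_{i-1}\to u_{i,l'}$ with $l'\ne l$. Its depth is at most $h+3$. Take $q=\gamma m$ in Lemma~\ref{lem:frame}. A fast link needs one slot per frame. A slow link lies in one tree and needs $m$ slots. The sum in \eqref{eq:frame} is at most $m+1$ at a leaf, $m+2$ at $u_{i,l}$, and $2m$ elsewhere. So we may take $F=2m$, which gives rate $\gamma m/2$ and delay at most $2m(h+4)$. As $h\le\log_2n$, this proves (a) and the value of $\lambda^*$.

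\emph{Part (b).} Fix one class, and number its packets $1,2,\ldots$ in order of arrival. Define
\[
\phi_v(p)=p-\gamma\,t_v(p),\qquad M_v(p)=\max_{p'\le p}\phi_v(p').
\]
We claim that, for $1\le i\le B$,
\begin{equation}\label{eq:step}
\phi_{z_i}(p)\le\max\{0,\;M_{z_{i-1}}(p)-2\gamma\}.
\end{equation}
This is trivial if $z_i$ never receives $p$. Otherwise, let $u$ be the node from which it first receives $p$. Then $t_{z_i}(p)\ge t_u(p)+1$. By Constraint~\ref{con:1}, $u$ holds the packets $1,\ldots,p$ at time $t_u(p)$. If it first received all of them over its slow link, then $p\le\gamma t_u(p)$, and so $\phi_{z_i}(p)\le0$.

Otherwise, let $p'\le p$ be the last of them that $u$ first received from $z_{i-1}$. The packets $p'+1,\ldots,p$ came over the slow link. They did not arrive before $p'$, by Constraint~\ref{con:1}. They did not arrive in the same slot as $p'$, because $u$ uses one link at a time. Therefore
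\begin{align*}
p-p'&\le\gamma\big(t_u(p)-t_u(p')\big)\\
&\le\gamma\big(t_{z_i}(p)-t_{z_{i-1}}(p')-2\big).
\end{align*}
This says that $\phi_{z_i}(p)\le\phi_{z_{i-1}}(p')-2\gamma$, which proves \eqref{eq:step}.

The right side of \eqref{eq:step} is nondecreasing in $p$, so it also bounds $M_{z_i}(p)$. Since $M_{z_0}\le M_r$, induction on $i$ gives
\begin{equation}\label{eq:chain}
\phi_{z_B}(p)\le\max\{0,\;M_r(p)-2\gamma B\}.
\end{equation}

Suppose that $P\ge1$ packets of this class arrive by time $t$. The integer sequence $\phi_r$ starts at a value at most one, increases by at most one per step, and has $\phi_r(P)\ge P-\gamma t$. So for every integer $j$ with $2\gamma B\le j\le P-\gamma t$, there is a first packet $p\le P$ with $\phi_r(p)=j$, and it has $M_r(p)=j$. By \eqref{eq:chain}, $\phi_{z_B}(p)\le\phi_r(p)-2\gamma B$. Equivalently, $t_{z_B}(p)-t_r(p)\ge2B$.

Thus, in each class, all but at most $\gamma(t+2B)$ of the packets that arrive by time $t$ have delay at least $2B$. Sum over the $K$ classes, divide by $\lambda t+o(t)$, and use \eqref{eq:B}. \hfill$\blacksquare$

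\section{Proof of Theorem~\ref{thm:unit}}\label{app:unit}

\emph{The network.} Let $m=\lceil2/\epsilon\rceil$. Take a complete binary tree of depth $h\ge1$, with root $r$ and leaves $a_1,\ldots,a_B$, where $B=2^h$. Give $r$ another $T-2$ children, and give $a_1$ a child $z_0$. For $i=1,\ldots,B$, add a node $z_i$ and a block made of the following parts.
\begin{itemize}
\item There are $m$ \emph{routes}. For $1\le l\le m$, route $l$ is a path $a_i\to u_{l,1}\to\cdots\to u_{l,2m}\to z_i$ through $2m$ new nodes.
\item There is a path $z_{i-1}\to w_1\to\cdots\to w_{2m^2}$ through new nodes. Each $u_{l,j}$ has a \emph{feed link} from $w_{2m(l-1)+j}$.
\item For each route $l$ and each parity, there are $m(T-1)-1$ new \emph{sinks}. Each of them has a link from all $m$ nodes $u_{l,j}$ with $j$ of that parity.
\end{itemize}
The network is acyclic, its degrees are $O(mT)$, and $n=\Theta(m^2TB)$. It is also bipartite. Give color $0$ to the nodes $a_i$, color $1$ to the nodes $z_i$, color $j$ to $u_{l,j}$ and color $s+1$ to $w_s$, all modulo two. This coloring extends to the sinks and to the initial tree. The source has $T$ children with no other in-neighbor, so $\lambda^*\le1/T$.

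\emph{Part (a).} Tree $l$ contains every link that is the only link into its head. In each block it also contains route $l$, the feed links of all other routes, and the link to each sink from its $l$th in-neighbor. Every $z_i$ has depth at most $h+2m+1$, so the tree has depth at most $h+2m^2+2m+3$.

Apply Lemma~\ref{lem:frame} with $q=1$. At a route node, the sum in \eqref{eq:frame} has $m$ from the incoming links, $1$ from the outgoing route link, and $m(T-1)-1$ from the sinks. The total is $mT$. The sum is also $mT$ at $r$, and it is at most $3m$ elsewhere. So $F=mT$ works. This gives rate $1/T$ with delay $O(\log n)$, and it shows that $\lambda^*=1/T$.

\emph{Part (b).} Let $\mathcal G'$ be the graph that the policy retains, and let $\lambda\ge1/(T+1-\epsilon)$ be a rate that it delivers to all nodes. Every node other than $r$ has an incoming link in $\mathcal G'$.

Suppose that some route retains none of its feed links. Its $2m$ nodes each receive at rate at least $\lambda$. They must also supply that rate to the last $2m-1$ of these nodes and to $2(m(T-1)-1)$ sinks. Each reception and each transmission occupies a route node for a slot. Hence
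\[
\big(2m(T+1)-3\big)\lambda\le2m .
\]
This gives $1/\lambda\ge T+1-3/(2m)>T+1-\epsilon$, a contradiction. So every route retains a feed link.

In block $i$, choose a route $l$ whose link to $z_i$ is retained. Let $u_{l,j}$ be its last node with a retained feed link. The later nodes of the route must retain their route links, and the nodes $w_s$ must retain their only incoming links. Thus $\mathcal G'$ has a path from $z_{i-1}$ through $u_{l,j}$ to $z_i$. Joining these paths gives a path of length at least $B$. By Constraint~\ref{con:2}, every packet has delay at least $B=\Omega(n)$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:quota}}\label{app:quota}

Let $\eta=1/(4D^2)$. Choose the values $k(u)$ independently, equal to $0$, $1$ and $2$ with probabilities $\eta$, $1-2\eta$ and $\eta$. Then $2-k$ has the same distribution as $k$. We first bound $|S|$ in terms of a few counts, then control these counts for a fixed command sequence, and finally take a union bound.

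\emph{Step 1: Counting.} Fix a sequence of $s\ge1$ commands. It starts at most $2s$ walks. Let $N$ be the final value of $|S|-1$, and let $R$ be the number of refusals. Cut the sequence of nodes inserted by each walk after every refused node. Each piece follows $f$ and avoids $r$, so it has at most $D$ nodes. Hence
\begin{equation}\label{eq:N}
N\le D(2s+R).
\end{equation}

We reveal $k$ during the run by asking two kinds of questions.
\begin{itemize}
\item When a node $u\notin X$ gets its first request, we ask whether $k(u)=0$.
\item When a node $u\notin X$ with $k(u)\ne0$ gets its second request, we ask whether $k(u)=2$.
\end{itemize}
The answers determine the run. Let there be $N'$ questions of the first kind, with $Z$ positive answers. Let there be $W$ questions of the second kind, with $Y$ positive answers.

Each inserted node makes one request, so $N'\le N$. After a positive answer of the second kind, the requester becomes a guest of $u$. The walk of the first guest has already reached $u$, so $u\in S$ and the current walk ends. Hence $Y\le2s$.

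A node that refuses a request is closed, or is counted by $Z$, or is counted by $W$. At most $s$ nodes are closed, and each node gets at most $D$ requests. Therefore
\begin{equation}\label{eq:R}
R\le D(s+Z+W).
\end{equation}

\emph{Step 2: Concentration.} Given all earlier answers, a question of the first kind has a positive answer with probability $\eta$. For the second kind, the probability is $\eta/(1-\eta)\ge\eta$. We have
\[
e^{-2\eta}\big(1+\eta(e-1)\big)\le1,\qquad
e^{\eta/2}\big(1-\eta(1-e^{-1})\big)\le1 .
\]
So the running values of $e^{Z-2\eta N'}$ and $e^{\eta W/2-Y}$ are supermartingales that start at one. There are at most $2n$ questions, so their final values have mean at most one. Put $\ell=3s\ln(2n)$. By Markov's inequality, except with probability $2e^{-\ell}$,
\begin{equation}\label{eq:conc}
Z\le2\eta N+\ell,\qquad W\le(2/\eta)(2s+\ell).
\end{equation}
Combining \eqref{eq:N}--\eqref{eq:conc}, and using $s\le\ell/4$, we obtain
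\begin{align*}
N&\le N/2+2Ds+D^2(s+\ell)+8D^4(2s+\ell)\\
&\le N/2+14D^4\ell .
\end{align*}
Thus $N\le28D^4\ell\le Cs$.

\emph{Step 3: Union bound.} There are $(2n)^s$ sequences of $s$ commands. The probability that the bound fails for some sequence, with quota $k$ or $2-k$, is at most
\[
\sum_{s\ge1}4\,(2n)^s(2n)^{-3s}=\frac{4}{4n^2-1}<1 .
\]
So a suitable quota exists. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

\emph{Part (a).} Consider Algorithm~\ref{alg:tree} after any finite number of commands. Let $N_j=|S_j|-1$. Let $A_j$ and $Q_j$ be the numbers of \textsc{Add} and \textsc{Close} commands issued so far at level $j$, with $Q_0=0$.

\emph{Step 1: Counting commands.} A node is closed at most once at level $j$. When this happens, it equals $f(v)$ for some $v\in S_i\setminus\{r\}$ with $i\ge j+2$. Hence
\begin{equation}\label{eq:Q}
Q_j\le\sum_{i\ge j+2}N_i .
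\end{equation}

Whenever rule (ii) is applied to a path at level $j$, record its first half $v_1,\ldots,v_H$. The node $v_H$ belongs to $S_{j+1}$ from then on. Call a record \emph{intact} as long as $\sigma_j$ has not changed at any of its nodes since it was made.

A new record is disjoint from all intact records of the same level. Indeed, suppose that $v_l$, with $l\le H$, lies in an intact record. Following $\sigma_j$ from $v_l$ then reaches $S_{j+1}$ within $H-1$ steps. But none of $v_l,\ldots,v_{l+H-1}$ is in $S_{j+1}$ when the rule is applied.

So the intact records are pairwise disjoint subsets of $S_j\setminus\{r\}$, and there are at most $N_j/H$ of them. Each change of a parent spoils at most one intact record. Existing parents change only through \textsc{Close} commands, at most two per command. Therefore
\begin{equation}\label{eq:A}
A_{j+1}\le N_j/H+2Q_j\qquad(j\ge0).
\end{equation}

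\emph{Step 2: Geometric decay.} For $j\ge1$, Lemma~\ref{lem:quota}, \eqref{eq:Q} and \eqref{eq:A} give
\begin{equation}\label{eq:rec}
N_j\le C(A_j+Q_j)\le\frac CH N_{j-1}+3C\sum_{i>j}N_i .
\end{equation}
Let $\theta=1/(12C)$. We show by downward induction that $N_j\le\theta N_{j-1}$ for all $j\ge1$. This holds for all large $j$, since only finitely many levels have received a command. If it holds for all indices above $j$, then $\sum_{i>j}N_i\le2\theta N_j$. Now \eqref{eq:rec} gives $N_j\le(C/H)N_{j-1}+N_j/2$, and so
\[
N_j\le(2C/H)N_{j-1}=\theta N_{j-1}.
\]

Since $N_0<n$, we have $N_j=0$ for all $j>\log_2n$, at every stage of the algorithm. Every command enlarges $S_j$ or $X_j$ for some $1\le j\le\log_2n$. So the algorithm stops after at most $2n\log_2n$ commands.

\emph{Step 3: Degree and depth.} The output chooses an in-neighbor of every $v\ne r$, so it is a spanning tree. If $v$ has parent $u\ne g(v)$, then $v$ is a guest of $u$ at some level. Closed nodes have no guests, and rule (i) no longer applies. So the guests of $u$ lie in at most two consecutive levels, and their number is at most $k(u)+(2-k(u))=2$.

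Call the highest $j$ with $v\in S_j$ the \emph{rank} of $v\ne r$. Since $\sigma_j(v)\in S_j$, ranks do not decrease along a path towards $r$. Since rule (ii) no longer applies, such a path has fewer than $2H$ nodes of each rank. The depth is therefore at most $2H(1+\log_2n)=O(D^8\log^3n)$.

\emph{Part (b).} Let $s=\lfloor\ln n/(2\ln(3D^2))\rfloor$. If $s=0$, then $g$ itself satisfies the bound. Otherwise, classify the nodes by their depth in $g$ modulo $\lceil n/s\rceil$. Some class $U$ has at most $s$ nodes. From any node, following $g$ reaches $U\cup\{r\}$ in fewer than $\lceil n/s\rceil$ steps.

Run one builder with quota $k\equiv1$, and issue \textsc{Add}$(v)$ for each $v\in U$. A node that refuses a request has a guest, so it lies in $S$. It also precedes, in topological order, every node inserted so far by the current walk. So it was in $S$ before that walk began. A walk that begins with $|S|=x$ therefore meets at most $Dx$ refusals. As in \eqref{eq:N}, it inserts at most $D(1+Dx)$ nodes. Each command thus multiplies $|S|$ by at most $3D^2$, and at the end $|S|\le(3D^2)^s\le\sqrt n$.

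Use the parent $\sigma(v)$ for $v\in S\setminus\{r\}$ and the parent $g(v)$ for $v\notin S$. Each node has at most one guest, and the depth is at most $\lceil n/s\rceil+\sqrt n=O(n\log D/\log n)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In a one-packet broadcast of length $\tau$, let $f(v)$ be the node from which $v$ first receives the packet. This tree has depth at most $\tau$ and at most $\tau$ children per node. Since $n\ge3$, we have $\tau\ge2$, so Theorem~\ref{thm:tree} applies with $D=\tau$.

\emph{The tree $g$.} Take $\bm\beta$ from \eqref{eq:beta}. For a link $e$ into $v$, put
\[
x_e=\frac{c_e\beta_e}{\sum_{e'\text{ into }v}c_{e'}\beta_{e'}} .
\]
Then $\sum_{e\text{ into }v}x_e=1$ for $v\ne r$, and
\begin{equation}\label{eq:x}
\sum_{e\ni u}x_e/c_e\le1/\lambda^*\qquad(u\in V).
\end{equation}
We round $x$ as in \cite{st}. Let $x(u)$ be the total mass on the links out of $u$. List these links in order of nondecreasing capacity, and pour their mass, in that order, into $\lceil x(u)\rceil$ bins of size one. This gives a fractional matching between nodes and bins that covers every $v\ne r$. By integrality of bipartite matching, its support contains a matching that covers every $v\ne r$. Let $g(v)$ be the owner of the bin matched to $v$.

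Node $u$ has at most $\lceil x(u)\rceil$ children in $g$. For every bin after the first, the chosen link has $1/c_e$ at most the $x$-weighted average of $1/c$ over the preceding bin, which is full. With \eqref{eq:x}, this gives
\begin{equation}\label{eq:g}
\sum_{v:\,g(v)=u}\frac1{c_{uv}}\le\frac1{\lambda^*}+\frac1{c_{\min}} .
\end{equation}

\emph{Parts (b) and (c).} With unit capacities, \eqref{eq:x} gives $x(r)\le T$ and $x(u)\le T-1$ for $u\ne r$. So every node is incident to at most $T$ links of $g$. The two trees of Theorem~\ref{thm:tree} then have maximum degree at most $T+2$ and $T+1$, respectively. Apply Lemma~\ref{lem:frame} with $m=q=1$ and $F=T+2$ or $F=T+1$. This proves (c). It also proves (b), because $T\le\tau$ by \eqref{eq:tau}.

\emph{Part (a).} By \eqref{eq:x} and \eqref{eq:tau}, $x(u)\le c_{\max}/\lambda^*\le\kappa\tau$. So the tree of Theorem~\ref{thm:tree}(a) has maximum degree at most $d=\lceil\kappa\tau\rceil+3$. At each node, it has at most three links besides those counted in \eqref{eq:g}, namely one incoming link and two outgoing links. Put $q=dc_{\min}$. Summing over the tree links at a node $u$, we get
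\begin{align*}
\sum_{e\ni u}\Big\lceil\frac q{c_e}\Big\rceil
&\le q\Big(\frac1{\lambda^*}+\frac4{c_{\min}}\Big)+d\\
&=q\Big(\frac1{\lambda^*}+\frac5{c_{\min}}\Big).
\end{align*}
Let $F$ be the integer part of the right side. Then \eqref{eq:frame} holds with $m=1$, and $\lambda\le q/F$. By \eqref{eq:tau}, $F\le d(\tau+5)=O(\kappa\tau^2)$. Lemma~\ref{lem:frame} now gives an in-order policy with delay $O(\kappa\tau^{10}\log^3n)$. \hfill$\blacksquare$

\end{document}
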